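# Counterexamples to Whittle's Conjecture Are Exponentially Rare: Index Policies for Random Restless Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

The Whittle index policy is the standard heuristic for restless bandits, and Whittle (1988) conjectured that it becomes optimal as the number of arms grows. In the worst case the index need not exist, and when it exists the conjecture can fail. Numerical studies going back to Weber and Weiss (1990) report that both failures are very rare on random instances. In this paper, we prove this for the discrete-time model. For an $n$-state arm with random rewards and Dirichlet transition rows of total concentration $\theta\le n$, the index exists and the conjecture holds, at every budget, except with probability $\mathrm{poly}(n)e^{-c\theta}$. The same is true for sparse rows with $\theta$ random successors. The optimality gap for $N$ arms of $K$ types is at most $32\sqrt{\log(2Kn+2)/N}$, so all arms may be different. For Dirichlet rows, we show that the exponent has the right order. We also show that discounted indexability breaks down when $\theta$ is below a constant multiple of $\log n$.

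## 1 Introduction

In a restless bandit, a planner controls $N$ Markov decision processes (MDPs), called arms, and activates a fixed fraction of them at each step. Exact planning is PSPACE-hard (Papadimitriou and Tsitsiklis, 1999). Applications in health, communications and maintenance therefore rely on the policy of Whittle (1988), which gives each state an index and activates the arms whose indices are highest.

The usual guarantee for this policy needs two assumptions. The arm must be *indexable*, so that the index is defined. The many-arm dynamics of the policy must also have a *global attractor*. Weber and Weiss (1990) showed that Whittle's conjecture can fail without the second assumption, and suggested from numerical evidence that such examples are extremely rare. Among $10^7$ uniformly generated arms with $n=3,4,5,6,7$ states, Gast et al. (2020) found $653, 81, 5, 0, 0$ that were not indexable. On the other hand, Hong et al. (2024) found that the attractor assumption often fails when rows come from a sparse Dirichlet distribution. To our knowledge, it has remained open whether either assumption holds with probability tending to one, even for uniformly random transition matrices.

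Our main contribution is a proof that both do. Suppose that each transition row spreads its mass over about $\theta$ random states. Then both assumptions hold except with probability $\mathrm{poly}(n)e^{-c\theta}$, so logarithmically many successors are enough.

We also obtain a finite-$N$ guarantee with explicit constants. It depends only logarithmically on the number of states and the number of arm types. It therefore applies even when no two arms share a model.

Finally, we prove lower bounds for Dirichlet rows. Once $\theta$ exceeds a constant multiple of $\log n$, the probability of non-indexability is $e^{-\Theta(\theta)}$. Below a smaller multiple, a random arm is non-indexable with high probability at any fixed discount factor in $(1/2,1)$.

## 2 Related Works

Weber and Weiss (1990) prove Whittle's conjecture in continuous time under the attractor assumption, which they later verify for three-state arms (Weber and Weiss, 1991). Verloop (2016) extends the conditional result to other priority policies and to a fixed number of types. The closest work to ours is Gast et al. (2020), whose discrete-time model we use. They obtain a gap of $be^{-cN}$, with instance-dependent constants, by assuming indexability, a uniform global attractor and a non-singular budget. For a fixed arm that meets these assumptions, their rate in $N$ is faster than ours. We prove the first two assumptions for random arms and do not need the third.

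Other work avoids the attractor assumption by changing the policy. This includes Hong et al. (2024) for identical arms, and Zhang et al. (2025) and Narasimha and Gast (2025) for arms that are all different. Our results concern Whittle's policy itself. Sufficient conditions for indexability of a given arm appear in Niño-Mora (2001) and Akbarzadeh and Mahajan (2022), and are surveyed by Niño-Mora (2023).

Our proofs use several existing ideas. Rathnam et al. (2023, Theorem 1) show that mixing a common row into all transitions has the same effect on optimal policies as lowering the discount factor. Lemma 1 uses their argument to subtract such a row. The slope that we bound in Section 5 is, up to sign, the marginal work of Niño-Mora (2001). The norm in that section follows the construction of Rota and Strang (1960), and is related to the projection-based Lyapunov function of Zhang et al. (2025). Section 6 adapts the leave-one-state-out argument of Agarwal et al. (2020) and, as in Li et al. (2020), uses reward noise to control near-ties.

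## 3 Background and Notation

**Arms.** An arm has states $[n]$ with $n\ge2$, a passive action $0$ and an active action $1$. It has transition matrices $P^0,P^1$ and rewards $r^0,r^1\in[0,1]^n$. A policy is identified with its active set $\pi\subseteq[n]$, whose indicator is $\mathbf 1_\pi$. The matrix $P_\pi$ takes its rows from $P^1$ on $\pi$ and from $P^0$ elsewhere, and the subscript $\pi$ is used in the same way for other objects.

Distributions are row vectors, and $u=(1/n,\dots,1/n)$. The spectral norm is $\|\cdot\|$. The letters $c,C$ denote positive absolute constants whose values may change, and $C_\gamma$ depends only on $\gamma$.

**Indexability.** A subsidy $\lambda\in\mathbb R$ changes the rewards to $r^1_\lambda=r^1$ and $r^0_\lambda=r^0+\lambda\mathbf 1$. For a discount factor $\gamma<1$, let $V=\max_a\{r^a_\lambda+\gamma P^aV\}$. The case $\gamma=1$ denotes average reward, where $g\mathbf 1+V=\max_a\{r^a_\lambda+P^aV\}$. The arms to which we apply this equation are unichain, so $V$ is unique up to a constant. The advantage of activating is
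$$A_{\lambda,\gamma}=r^1-r^0-\lambda\mathbf 1+\gamma(P^1-P^0)V .$$

A set $\pi$ is *greedy* at $(\lambda,\gamma)$ if $\{A_{\lambda,\gamma}>0\}\subseteq\pi\subseteq\{A_{\lambda,\gamma}\ge0\}$. As in Gast et al. (2023), the arm is *$\gamma$-indexable* if, whenever $\lambda<\lambda'$, every greedy set at $\lambda$ contains every greedy set at $\lambda'$. The Whittle index $\nu(s)$ is the subsidy at which $A_{\lambda,1}(s)$ changes sign.

**The $N$-armed problem.** There are $N$ arms, each of one of $K$ types. At each step exactly $\alpha N$ arms are activated, where $\alpha N$ is an integer. The arms then move independently. The Whittle policy sorts the $Kn$ type–state pairs by decreasing index, with any fixed order among ties, and activates the $\alpha N$ arms that come first. Let $R^{\rm W}$ be its long-run average reward per arm, and let $R^*$ be the optimum over all policies. Whittle's conjecture is that $R^*-R^{\rm W}\to0$ as $N\to\infty$.

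**Random arms.** Let $0<\theta\le n$. In a *$\theta$-random arm*, the passive rewards are arbitrary. The active rewards are independent, with densities at most $\kappa$ on $[0,1]$. The $2n$ transition rows are independent of each other and of the rewards, and follow one of two models.

- *Dirichlet:* every row is $\mathrm{Dirichlet}(\theta/n,\dots,\theta/n)$. Taking $\theta=n$ gives uniformly random stochastic matrices.
- *Bounded:* every row has entries at most $1/\theta$, and its law is invariant under permutations of the coordinates. An example is the uniform distribution on $\theta$ random successors.

Independent random passive rewards are covered by conditioning on them.

## 4 A Centered Form: Removing the Common Transition Row

The discounted and average-reward problems can be treated together by subtracting the uniform row from every transition. Let
$$B^a=P^a-\mathbf 1u,$$
and let $B$ be the $2n\times n$ matrix that stacks $B^0$ and $B^1$. Then $B^a\mathbf 1=0$, and $\|B_\pi\|\le\|B\|$ for every $\pi$.

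**Lemma 1.** *Suppose $\|B\|<1$. Then the arm is unichain. For every $\lambda\in\mathbb R$ and $\gamma\in[0,1]$, the equation*
$$v=\max_a\{r^a_\lambda+\gamma B^av\}\tag{1}$$
*has a unique solution, and*
$$A_{\lambda,\gamma}=r^1-r^0-\lambda\mathbf 1+\gamma(B^1-B^0)v.\tag{2}$$

*Proof.* If a row vector $x$ sums to zero, then so does $xP_\pi$, and $xP_\pi=xB_\pi$. Hence any two initial distributions converge to each other under $P_\pi$, and the arm is unichain.

Since $|\max_ax_a-\max_ay_a|^2\le\sum_a|x_a-y_a|^2$, the right side of (1) is a Euclidean contraction with modulus $\|B\|$. This gives a unique solution $v$. For $\gamma<1$, substitution shows that $V=v+\frac{\gamma\,uv}{1-\gamma}\mathbf 1$ solves the Bellman equation. For $\gamma=1$, the pair $(g,V)=(uv,v)$ does. Equation (2) follows because $P^1-P^0=B^1-B^0$ annihilates constants. ∎

We will use the following fact repeatedly. If $T$ is a Euclidean contraction with modulus $\rho$ and fixed point $w$, then for every $x$,
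$$\|w-x\|_2\le\|Tx-x\|_2/(1-\rho).\tag{3}$$

A bound on $\|B\|$ controls averages over states, but a single state can destroy indexability. We therefore need an entrywise condition. Let $\Pi$ be the collection of sets that are greedy at some $(\lambda,\gamma)\in\mathbb R\times[0,1]$. Let $\mathcal T=\{\mathbf 1_\pi:\pi\in\Pi\}\cup\{r^0,r^1\}$. For $t\ge1$, define
$$E_t=\max\big\{\|B^aB_{\pi_1}\cdots B_{\pi_{t-1}}f\|_\infty:\ a\in\{0,1\},\ \pi_i\in\Pi,\ f\in\mathcal T\big\}.$$
We call the arm **flat** if $\|B\|<1$ and $E_t\le8^{-t}$ for all $t\ge1$.

## 5 Indexability and Asymptotic Optimality for Flat Arms

A *configuration* $\mu$ records the fraction of arms in each type–state pair. With the type proportions fixed, we view configurations as points of a product of scaled simplices. The *mean-field map* $\phi$ activates mass $\alpha$ in index order and then applies the transitions.

**Theorem 1.** *Suppose that each of the $K$ types is flat.*

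*(a) Each type is $\gamma$-indexable for every $\gamma\in[0,1]$.*

*(b) For every budget $\alpha$ and all type proportions, $\phi$ has a unique fixed point, which attracts all configurations at a uniform geometric rate.*

*(c) For every $N$, budget, assignment of types and initial state,*
$$R^*-R^{\rm W}\le32\sqrt{\frac{\log(2Kn+2)}{N}}.$$

*Proof.* There are four steps. (1) Each advantage decreases strictly with the subsidy. (2) The map $\phi$ halves distances in a suitable norm. (3) Sampling noise is small in that norm. (4) The optimality gap is bounded by the distance to the fixed point.

**(1)** Fix a type and $\gamma$. By Lemma 1, a set $\pi$ is greedy at $\lambda$ exactly when
$$v=(I-\gamma B_\pi)^{-1}\big(r_\pi+\lambda(\mathbf 1-\mathbf 1_\pi)\big)$$
makes the right side of (2) nonnegative on $\pi$ and nonpositive off $\pi$. These $\lambda$ form a closed interval, and finitely many such intervals cover $\mathbb R$. On the interval of $\pi\in\Pi$, the advantage is affine in $\lambda$ with slope
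$$-\mathbf 1-\sum_{t\ge1}\gamma^t(B^1-B^0)B_\pi^{t-1}\mathbf 1_\pi .$$
Each entry of the sum has absolute value at most $2\sum_tE_t\le2/7$. So $A_{\lambda,\gamma}(s)$ is continuous and piecewise affine, with slopes in $[-9/7,-5/7]$. This proves (a).

Now take $\gamma=1$. At $\lambda=\max_s\nu(s)$ the empty set is greedy, so
$$A_{\lambda,1}=r^1-r^0-\lambda\mathbf 1+\sum_{t\ge0}(B^1-B^0)(B^0)^tr^0.$$
One entry of this vector is zero, which gives $\max_s\nu(s)\le9/7$. The same argument with the set $[n]$ gives $\min_s\nu(s)\ge-9/7$. Therefore, for $|\lambda|\le9/7$,
$$|A_{\lambda,1}(s)|\le\tfrac97|\lambda-\nu(s)|\le4.\tag{4}$$

**(2)** Number the $d=Kn$ type–state pairs in the order used by the policy, so that $\nu_1\ge\dots\ge\nu_d$. Let $\sigma_k=\{1,\dots,k\}$ for $0\le k\le d$. For the rest of this proof, $P^a$ and $B^a$ are block diagonal with one block per type. Within each block, both $\sigma_{k-1}$ and $\sigma_k$ are greedy at $(\nu_k,1)$.

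Let $\mathcal F_t$ be the set of vectors $B_{\sigma_{k_1}}\cdots B_{\sigma_{k_t}}\mathbf 1_{\sigma_{k_{t+1}}}$. It has at most $(d+1)^{t+1}$ elements. By flatness, each $f\in\mathcal F_t$ satisfies $\|f\|_\infty\le8^{-t}$ and $\|B^af\|_\infty\le8^{-t-1}$. For a row vector $x$, define
$$\|x\|_*=\sup_{t\ge0}\ 4^t\max_{f\in\mathcal F_t}|xf| .$$
This is at most $\|x\|_1$. It is a norm, because the $t=0$ term includes all prefix sums of $x$. Let $D_k$ be row $k$ of $B^1-B^0$. The definition gives
$$|x\mathbf 1_{\sigma_k}|\le\|x\|_*,\qquad\|xB_{\sigma_k}\|_*\le\tfrac14\|x\|_*,\qquad\|D_k\|_*\le\sup_{t\ge0}4^t\cdot2\cdot8^{-t-1}=\tfrac14 .$$

The closed convex sets $Z_k=\{\mu:\mu\mathbf 1_{\sigma_{k-1}}\le\alpha\le\mu\mathbf 1_{\sigma_k}\}$, for $1\le k\le d$, cover all configurations. On $Z_k$,
$$\phi(\mu)=\mu P_{\sigma_{k-1}}+(\alpha-\mu\mathbf 1_{\sigma_{k-1}})D_k .$$
If $\mu,\mu'\in Z_k$, then $x=\mu-\mu'$ sums to zero in each block. Hence
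$$\|\phi(\mu)-\phi(\mu')\|_*=\|xB_{\sigma_{k-1}}-(x\mathbf 1_{\sigma_{k-1}})D_k\|_*\le\tfrac12\|x\|_* .$$
Any segment of configurations splits into finitely many pieces that each lie in one $Z_k$. The inequality therefore holds for all $\mu,\mu'$, and the contraction mapping theorem gives (b). Call the fixed point $\mu^*$.

**(3)** Let $M_\tau$ be the configuration of the $N$ arms at time $\tau$ under the Whittle policy. Write $M_{\tau+1}=\phi(M_\tau)+\xi$, and set $\varepsilon=\sqrt{\log(2d+2)/N}$.

Given the past, and for $f\in\mathcal F_t$, the variable $\xi f$ is an average of $N$ independent centered variables. Each has range at most $2\cdot8^{-t}$. Hoeffding's lemma and the maximal inequality for sub-Gaussian variables give
$$\mathbb E\max_{f\in\mathcal F_t}|\xi f|\le8^{-t}\sqrt{2\log(2|\mathcal F_t|)/N}\le8^{-t}\sqrt{2(t+1)}\,\varepsilon .$$
By Jensen's inequality, $\sum_{t\ge0}2^{-t}\sqrt{t+1}\le2\sqrt2$, so $\mathbb E\|\xi\|_*\le4\varepsilon$. Combining this with step (2) gives
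$$\mathbb E\|M_\tau-\mu^*\|_*\le2^{1-\tau}+8\varepsilon.\tag{5}$$

**(4)** Choose $k$ with $\mu^*\in Z_k$, and set $\lambda=\nu_k$. For each type, the average-reward optimality equation can be written as
$$r^a(s)+\lambda(1-a)=g+V(s)-(P^aV)(s)-\ell(s,a).$$
The loss $\ell(s,a)$ is zero if $a$ attains the maximum, and equals $|A_{\lambda,1}(s)|$ otherwise. By (4), it lies in $[0,4]$.

Take expectations under any feasible policy, and average over arms and time. The terms in $V$ telescope. The reward per arm is therefore $\bar g-\lambda(1-\alpha)$ minus the average loss, where $\bar g$ is the mean of $g$ over arms. Since losses are nonnegative, $R^*-R^{\rm W}$ is at most the average loss of the Whittle policy.

That policy incurs loss only on passive arms in $\sigma_{k-1}$ and active arms outside $\sigma_k$. Their total mass is
$$(M_\tau\mathbf 1_{\sigma_{k-1}}-\alpha)_++(\alpha-M_\tau\mathbf 1_{\sigma_k})_+ .$$
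At most one term is nonzero. Because $\mu^*\in Z_k$, each term is at most $\|M_\tau-\mu^*\|_*$. By (5), the long-run average loss is at most $32\varepsilon$. ∎

## 6 Whittle's Conjecture for Random Arms

### 6.1 Flatness Theorem and Proof

To prove flatness, we must show that each transition row is almost uncorrelated with the greedy sets. There are two obstacles. The greedy sets depend on that row. A union bound over all policies is also impossible, since a sparse row is strongly correlated with its own support. We address both by placing $\Pi$ inside a small collection that does not depend on the row.

**Theorem 2.** *A $\theta$-random arm is flat with probability at least $1-Cn^{12}\kappa^4e^{-c\theta}$.*

Fix $\rho=10^{-10}$. We need one routine estimate, which is proved in Appendix A.

**Lemma 2.** *There is an absolute constant $c_0\in(0,1)$ such that, with $m=\lfloor c_0\theta\rfloor$, the following event $\mathcal G$ has probability at least $1-Cne^{-c\theta}$: $\|B\|\le\rho$, and the $m$ largest entries of each transition row sum to at most $\rho$.*

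*Proof of Theorem 2.* There are four steps. (1) For each state $s$, we build a collection $\Pi^\circ\supseteq\Pi$ without using the rows of $s$. (2) Reward noise makes this collection small. (3) The rows of $s$ put little mass on the large coordinates of any test vector built from it. (4) An induction restores the rows of $s$ and bounds $E_t$.

Since $\kappa\ge1$, we may assume $e^m\ge12000n^3$. Otherwise the claim is trivial for suitable constants.

**(1)** Fix $s$. Let $B^\circ$ be $B$ with both rows of $s$ set to zero, and suppose $\|B^\circ\|\le\rho$. This holds on $\mathcal G$. For
$$\omega=(\lambda,\gamma,z)\in\Omega=[-2\sqrt n,2\sqrt n]\times[0,1]\times[-4n,4n],$$
let $w_\omega$ solve
$$w(s)=z,\qquad w(j)=\max_a\{r^a_\lambda(j)+\gamma(B^aw)(j)\}\quad(j\ne s).\tag{6}$$
As in Lemma 1, this is the fixed point equation of a contraction with modulus $\rho$.

For $j\ne s$, let $A^\circ_\omega(j)$ be entry $j$ of the right side of (2), with $w_\omega$ in place of $v$. Let $\Pi^\circ$ consist of all $\pi$ such that, for some $\omega\in\Omega$,
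$$\{j\ne s:A^\circ_\omega(j)>0\}\subseteq\pi\setminus\{s\}\subseteq\{j\ne s:A^\circ_\omega(j)\ge0\}.$$
This collection depends only on the rewards and the rows of the other states.

We claim that $\Pi\subseteq\Pi^\circ$ on $\mathcal G$. For $\lambda\ge2\sqrt n$, substitute $v=\lambda\mathbf 1+(I-\gamma B^0)^{-1}r^0$ into (2). Every entry is at most $1-\lambda+2\rho\sqrt n/(1-\rho)<0$. So this $v$ solves (1), and only the empty set is greedy. Likewise, only $[n]$ is greedy for $\lambda\le-2\sqrt n$.

Every member of $\Pi$ is therefore greedy at some $|\lambda|\le2\sqrt n$. For such $\lambda$, (3) with $x=0$ gives $\|v\|_2\le3n/(1-\rho)\le4n$. Then $\omega=(\lambda,\gamma,v(s))$ lies in $\Omega$, and $v$ solves (6). This proves the claim.

**(2)** By (3), $\|w_\omega\|_2\le8n$ on $\Omega$. Let $\delta=e^{-m}$, and suppose $\|\omega-\omega'\|_\infty\le\delta$. Another application of (3) gives
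$$\|w_\omega-w_{\omega'}\|_2\le\frac{(\sqrt n+8\rho n+1)\delta}{1-\rho}\le4n\delta .$$
It follows that
$$|A^\circ_\omega(j)-A^\circ_{\omega'}(j)|\le(1+16\rho n+8\rho n)\delta\le n\delta.$$
Fix a $\delta$-net of $\Omega$ in the maximum norm with at most $(9n/\delta)^3$ points. Call a state $j\ne s$ *undecided* at a net point $\omega$ if $|A^\circ_\omega(j)|\le n\delta$.

Fix a net point and a set $J$ of four states other than $s$. Condition on everything except $x=(r^1(j))_{j\in J}$. The restriction of $A^\circ_\omega$ to $J$ has the form $x+F(x)$. By (3), $F$ has Euclidean Lipschitz constant at most $2\rho/(1-\rho)\le1/2$.

If both $x$ and $x'$ make all of $J$ undecided, then $\frac12\|x-x'\|_2\le4n\delta$. All such $x$ therefore lie in one cube of side $8n\delta$, which has probability at most $(8n\delta\kappa)^4$. So the probability that some net point has four undecided states is at most
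$$(9n/\delta)^3\,n^4\,(8n\delta\kappa)^4\le Cn^{11}\kappa^4e^{-m}.$$

Outside this event, each $\pi\in\Pi^\circ$ agrees with the sign pattern at a nearby net point, except possibly at $s$ and three other states. The set $\mathcal T^\circ=\{\mathbf 1_\pi:\pi\in\Pi^\circ\}\cup\{r^0,r^1\}$ then satisfies
$$|\Pi^\circ|\le|\mathcal T^\circ|\le16(9n)^3e^{3m}+2\le e^{4m}.\tag{7}$$

**(3)** Let $p$ be one of the two transition rows of $s$. Condition on the rewards, the rows of the other states, and the sorted entries of $p$. This determines whether $\|B^\circ\|\le\rho$, whether (7) holds, and whether the $m$ largest entries of $p$ sum to at most $\rho$. Assume all three.

Let $p'$ be $p$ with its $m$ largest entries set to zero, breaking ties at random. Each entry of $p'$ is at most $\rho/m$.

By permutation invariance, the positions of the sorted entries form a uniformly random permutation. The values of any fixed vector $f$ at these positions are negatively associated (Joag-Dev and Proschan, 1983). Because the weights are nonnegative, the moment generating function of $p'f$ is at most what it would be with independent uniform positions. The Hoeffding and Chernoff bounds therefore apply to $p'f$.

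First let $f\in\mathcal T^\circ$. Its entries lie in $[0,1]$, and $\|p'\|_2^2\le\rho/m$. Hoeffding's bound gives
$$\Pr\big(|p'f-(p'\mathbf 1)(uf)|\ge\tfrac1{16}\big)\le2e^{-m/(128\rho)}\le2e^{-5m}.$$
The removed entries change $(p-u)f$ by at most $\rho$. So, outside this event,
$$|(p-u)f|\le\tfrac1{16}+\rho\le\tfrac18.\tag{8}$$

Next let $t\ge1$, and let $\mathcal F^\circ_t$ be the set of vectors $B^\circ_{\pi_1}\cdots B^\circ_{\pi_t}f$ with $\pi_i\in\Pi^\circ$ and $f\in\mathcal T^\circ$. It has at most $e^{4m(t+1)}$ elements, each of Euclidean norm at most $\rho^t\sqrt n$. For $h\in\mathcal F^\circ_t$, let
$$U(h)=\{j:|h(j)|>8^{-t}/32\}.$$
The norm bound gives $|U(h)|/n\le1024(8\rho)^{2t}$. The variable $(m/\rho)\,p'\mathbf 1_{U(h)}$ is a sum of terms in $[0,1]$, so Chernoff's bound gives
$$\Pr\big(p'\mathbf 1_{U(h)}\ge\rho\big)\le\Big(\frac{1024e(8\rho)^{2t}}{\rho}\Big)^m\le e^{-5m(t+1)} .$$
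The last step uses $65536e\rho\le e^{-10}$ and $64\rho^2\le e^{-5}$. Outside this event,
$$p\mathbf 1_{U(h)}\le2\rho.\tag{9}$$

By a union bound, (8) and (9) hold for all $f$, $t$ and $h$, except with probability $2e^{-m}+\sum_{t\ge1}e^{-m(t+1)}\le3e^{-m}$.

Now sum the failure probabilities over all states and both actions, and add the one from Lemma 2. Except with probability $Cn^{12}\kappa^4e^{-c\theta}$, the event $\mathcal G$ holds, and (8) and (9) hold for every row. The rest of the proof is deterministic.

**(4)** Since $\mathcal T\subseteq\mathcal T^\circ$ for every $s$, (8) gives $E_1\le1/8$. Suppose that $E_j\le8^{-j}$ for all $j\le t$. Take $\pi_1,\dots,\pi_t\in\Pi$, a vector $f\in\mathcal T$, a state $s$, and one of its rows $p$. Set
$$h=B_{\pi_1}\cdots B_{\pi_t}f,\qquad h^\circ=B^\circ_{\pi_1}\cdots B^\circ_{\pi_t}f\in\mathcal F^\circ_t .$$
Their difference telescopes:
$$h-h^\circ=\sum_{l=1}^tB^\circ_{\pi_1}\cdots B^\circ_{\pi_{l-1}}\Big[(B_{\pi_l}-B^\circ_{\pi_l})B_{\pi_{l+1}}\cdots B_{\pi_t}f\Big].$$
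The bracketed vector is supported on $s$, where its absolute value is at most $E_{t-l+1}$. Hence
$$\|h-h^\circ\|_2\le\sum_{l=1}^t\rho^{l-1}8^{-(t-l+1)}\le2\cdot8^{-t}.$$
Since $\|h\|_\infty\le E_t$, we also have $\|h^\circ\|_\infty\le3\cdot8^{-t}$.

We bound $(p-u)h$ in three parts.

- Since $\|p-u\|_2\le\|B\|\le\rho$, we have $|(p-u)(h-h^\circ)|\le2\rho\,8^{-t}$.
- By (9), $|ph^\circ|\le8^{-t}/32+6\rho\,8^{-t}$.
- By Cauchy–Schwarz, $|uh^\circ|\le\rho^t\le8\rho\,8^{-t}$.

The total is at most $(1/32+16\rho)8^{-t}\le8^{-t-1}$. So $E_{t+1}\le8^{-t-1}$, and the arm is flat. ∎

### 6.2 Guarantees Implied by Flatness

Theorems 1 and 2, with a union bound over types, give our main result.

**Corollary 1.** *Draw $K$ arm types, each $\theta$-random. With probability at least $1-CKn^{12}\kappa^4e^{-c\theta}$, every type is $\gamma$-indexable for all $\gamma\in[0,1]$. On the same event, for all budgets, numbers of arms, assignments of types and initial states, the mean-field map has a global attractor and*
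$$R^*-R^{\rm W}\le32\sqrt{\log(2Kn+2)/N}.$$

The event depends only on the sampled types. Once they are drawn, we may keep $n$ fixed and let $N\to\infty$, which is the limit in Whittle's conjecture.

The failure probability is at most $1/n$ when $\theta\ge C\log(Kn\kappa)$. Because $\kappa$ enters through a logarithm, the rewards can be arbitrary up to inverse-polynomial noise. We may also take $K=N$. If all $N$ arms are drawn separately, with uniformly random matrices and rewards, then $n\ge C\log N$ states suffice.

## 7 Lower Bounds and the Logarithmic Threshold

We now show that the dependence on $\theta$ has the right order. Every arm is $\gamma$-indexable for $\gamma<1/2$ (see Akbarzadeh and Mahajan, 2022), so we consider larger discount factors.

**Theorem 3.** *Consider the Dirichlet model, with all rewards independent and uniform on $[0,1]$.*

*(a) For $\gamma\in(1/2,1)$, the arm is $\gamma$-indexable with probability at most $C_\gamma\exp(-ne^{-C_\gamma(1+\theta)})$.*

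*(b) For $\gamma\in(1/2,1]$ and $C_\gamma\log n\le\theta\le n$, the arm fails to be $\gamma$-indexable with probability at least $e^{-C_\gamma\theta}$.*

*Proof.* We treat $\gamma<1$ here and $\gamma=1$ in Appendix B. There are three steps. (1) We describe a local pattern that rules out indexability. (2) We bound the probability that a row concentrates on a given set. (3) We find the pattern in a random arm.

**(1)** Fix an integer $L\ge1$ and $\eta\in(0,1/2)$. A *fork* consists of a state $s$ and nonempty sets $X_1,\dots,X_L,Y_1,\dots,Y_L$ with the following properties.

- On each $X_l$, $r^1\ge1-\eta$ and $r^0\le\eta$. On each $Y_l$, $r^0\ge1-\eta$ and $r^1\le\eta$.
- For $l<L$, both rows of each state in $X_l$ put mass at least $1-\eta$ on $X_{l+1}$. The same holds for $Y_l$ and $Y_{l+1}$.
- Both rewards at $s$ are at most $\eta$. Its passive row puts mass at least $1-\eta$ on $X_1$, and its active row puts mass at least $1-\eta$ on $Y_1$.

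Activating at $s$ thus gives up the subsidy once, in exchange for about $L$ later chances to collect it.

Let $\lambda=\pm1/2$. The value function has span at most $H=2/(1-\gamma)$. The best immediate reward is within $\eta$ of $1$ on $X_l$, and within $\eta$ of $1+\lambda$ on $Y_l$. Define
$$\Delta_l=\max_{x\in X_l,\,y\in Y_l}\Big|V(y)-V(x)-\lambda\sum_{j=0}^{L-l}\gamma^j\Big| .$$
If a row puts mass at least $1-\eta$ on a set, its expectation of $V$ is within $\eta H$ of a weighted average of $V$ over that set. Therefore
$$\Delta_L\le2\eta+\gamma H,\qquad\Delta_l\le2\eta+\gamma(\Delta_{l+1}+2\eta H)\quad(l<L).$$
With $b=\sum_{l=1}^L\gamma^l-1$, one further step gives
$$|A_{\lambda,\gamma}(s)-b\lambda|\le\eta+\gamma(\Delta_1+2\eta H)\le\gamma^{L+1}H+\eta H(1+H).$$

As $L\to\infty$, $b$ tends to $(2\gamma-1)/(1-\gamma)>0$. Choose $L$ and then $\eta$, depending only on $\gamma$, so that the right side is less than $b/2$. Then $s$ is strictly passive at $\lambda=-1/2$ and strictly active at $\lambda=1/2$. An arm that contains a fork is therefore not $\gamma$-indexable.

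**(2)** Let $X$ be a fixed nonempty proper subset of $[n]$. Put $\theta_1=\theta|X|/n$ and $\theta_2=\theta-\theta_1$. For a Dirichlet row $p$, the mass $p\mathbf 1_X$ is $\mathrm{Beta}(\theta_1,\theta_2)$. Integrating its density over $[1-\eta,1]$ gives
$$\Pr(p\mathbf 1_X\ge1-\eta)\ge\frac{\theta_1}{\theta}\cdot\frac{\Gamma(1+\theta)}{\Gamma(1+\theta_1)\Gamma(1+\theta_2)}(1-\eta)^{\theta_1}\eta^{\theta_2}\ge\frac{|X|}{n}\eta^\theta.\tag{10}$$
The ratio of Gamma functions is at least one, because $\log\Gamma(1+x)$ is convex and vanishes at zero.

**(3)** By enlarging $C_\gamma$, we may assume $n\ge2L+1$. For (b), prescribe $2L+1$ distinct states, one for $s$ and one for each set. By (10), they form a fork with probability at least $\eta^{4L+2}(\eta^\theta/n)^{4L}$. This is at least $e^{-C_\gamma\theta}$ when $\theta\ge\log n$.

For (a), reserve $2L+1$ disjoint blocks of $\lfloor n/(2L+1)\rfloor$ states, one for $s$ and one for each set. Reveal their rewards and rows in the order $l=L,\dots,1$, with the block for $s$ last. Let $X_l$ and $Y_l$ contain all qualifying states in their blocks.

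A state qualifies for $X_L$ with probability $\eta^2$. Given $X_{l+1}$, the states of the next block qualify for $X_l$ independently, each with probability at least $\eta^2(\eta^\theta|X_{l+1}|/n)^2$. The same holds for the $Y_l$. A state qualifies as $s$ with probability at least $\eta^{2+2\theta}|X_1||Y_1|/n^2$.

A binomial variable with mean $M$ falls below $M/2$ with probability at most $e^{-M/8}$. By induction over the $2L+1$ blocks, as long as no count has fallen below half its mean, the next mean is at least $ne^{-C_\gamma(1+\theta)}$. A union bound over the blocks gives (a). ∎

For fixed $\gamma\in(1/2,1)$, Theorems 2 and 3 locate the threshold up to constant factors. The probability of indexability tends to zero when $\theta\le(\log n)/(2C_\gamma)$, and tends to one when $\theta\ge C\log n$. For $\theta=n$ and average reward, they show that the fraction of non-indexable arms is $e^{-\Theta(n)}$.

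## 8 Discussion

**Extension to Smoothed Transition Matrices.** Fix $\gamma\in(1/2,1)$, and replace the Dirichlet matrices by $\gamma P^a+(1-\gamma)\mathbf 1u$. The discounted value $V$ of the original arm solves the average-reward equation of the new arm with $g=(1-\gamma)uV$, and the advantages coincide. The new arm has centered matrix $\gamma B$, so it is flat whenever the original arm is. This family therefore has a threshold under Whittle's own average-reward criterion. With high probability, the index does not exist for $\theta\le(\log n)/(2C_\gamma)$, and the conjecture holds for $\theta\ge C\log n$.

**Limitations.** The constants in Theorem 2 are very conservative. The theorem establishes the trend seen in numerical studies, but gives no useful bound at the small $n$ used there. For unsmoothed Dirichlet rows with $\theta$ below the threshold, we prove failure only under discounting. Our lower bounds concern indexability, and do not determine how often an indexable arm violates the conjecture. We do not treat the continuous-time model of Weber and Weiss. Permutation invariance of the rows also excludes structured arms such as birth–death chains.

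## 9 Conclusion

Guarantees for the Whittle index policy usually assume indexability and a global attractor. We proved that a random arm has both properties with high probability once its transitions spread over logarithmically many states. Both follow from one entrywise bound on products of centered transition matrices. The same bound gives an explicit optimality gap that remains small when every arm is different. For Dirichlet arms, the probability of non-indexability and the discounted threshold are now determined up to constant factors in the exponent and in the threshold's location, respectively.

## A Random Matrix Calculations for Lemma 2

We may assume that $\theta$ exceeds any fixed constant, since otherwise the lemma is trivial for large $C$. We use two results of Tropp (2012) for independent symmetric $k\times k$ random matrices $X_i$.

- *Matrix Chernoff bound (Theorem 1.1).* If $0\preceq X_i\preceq RI$ and $\|\sum_i\mathbb EX_i\|\le M\le x$, then $\Pr(\|\sum_iX_i\|\ge x)\le k(eM/x)^{x/R}$.
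- *Master bound (Theorem 3.6).* For $\tau>0$ at which the expectations exist, $\Pr(\lambda_{\max}(\sum_iX_i)\ge x)\le e^{-\tau x}\operatorname{tr}\exp(\sum_i\log\mathbb Ee^{\tau X_i})$.

Set $Q=\log(64/\rho)$ and $c_0=\rho/(4Q)$.

### A.1 Bounded Rows

The $m$ largest entries of a row sum to at most $m/\theta\le\rho$.

For the norm, write $B^\top B=\sum_p(p-u)^\top(p-u)$, where the sum is over the $2n$ rows. Each term has norm and trace $\|p-u\|_2^2\le1/\theta$. Its expectation is permutation invariant and annihilates $\mathbf 1$. It is therefore a multiple of $I-\mathbf 1u$, with norm at most $1/((n-1)\theta)$. The matrix Chernoff bound with $R=1/\theta$ and $M=4/\theta$ gives
$$\Pr(\|B\|\ge\rho)\le n\Big(\frac{4e}{\rho^2\theta}\Big)^{\rho^2\theta}\le ne^{-\rho^2\theta}$$
once $\rho^2\theta\ge4e^2$.

### A.2 Dirichlet Rows

Let $\beta=\theta/n\le1$. Let $G$ be a $2n\times n$ matrix of independent $\mathrm{Gamma}(\beta,1)$ variables. The transition rows can be generated by dividing each row of $G$ by its sum $S_i$. For $|\tau|\le1/2$,
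$$\log\mathbb Ee^{\tau(G_{ij}-\beta)}=\beta(-\log(1-\tau)-\tau)\le\beta\tau^2.\tag{11}$$
Taking $\tau=-1/4$ gives $\Pr(S_i\le\theta/2)\le e^{-\theta/16}$.

**Spectral norm.** We have $B=\operatorname{diag}(S)^{-1}(G-\mathbb EG)(I-\mathbf 1u)$. If every $S_i\ge\theta/2$, then $\|B\|\le(2/\theta)\|G-\mathbb EG\|$.

The symmetric dilation of $G-\mathbb EG$ has dimension $3n$, and its largest eigenvalue is $\|G-\mathbb EG\|$. It is the sum of the matrices
$$X_{ij}=(G_{ij}-\beta)(e_ie_{2n+j}^\top+e_{2n+j}e_i^\top).$$
By (11), $\log\mathbb Ee^{\tau X_{ij}}\preceq\beta\tau^2(e_ie_i^\top+e_{2n+j}e_{2n+j}^\top)$. These bounds sum to at most $2\theta\tau^2I$. The master bound with $\tau=\rho/8$ gives
$$\Pr(\|G-\mathbb EG\|\ge\rho\theta/2)\le3ne^{-\rho^2\theta/32}.$$

**Largest entries.** For $x\ge1$, the $\mathrm{Gamma}(\beta,1)$ density is at most $2\beta e^{-x}$. Hence $\mathbb Ee^{(G_{ij}-Q)_+/2}\le1+4\beta e^{-Q}$, and
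$$\Pr\Big(\sum_j(G_{ij}-Q)_+\ge\rho\theta/4\Big)\le\exp(-\rho\theta/8+4\theta e^{-Q})=e^{-\rho\theta/16}.$$
Outside this event, any $m$ entries in row $i$ of $G$ sum to at most $mQ+\rho\theta/4\le\rho\theta/2$. After division by $S_i\ge\theta/2$, they sum to at most $\rho$. A union bound over rows completes the proof. ∎

## B Average-Reward Lower Bound

We prove Theorem 3(b) for $\gamma=1$. Without discounting, we make the two branches of the fork merge, and we bound the values of its states directly.

**Construction.** Fix six states $W=\{s,x_1,x_2,y_1,y_2,\bar s\}$, and let $\eta=10^{-4}$. We require that $s$ and the singletons $\{x_1\},\{x_2\},\{y_1\},\{y_2\}$ form a fork with $L=2$. We also require that all rows of $x_2$ and $y_2$ put mass at least $1-\eta$ on $\bar s$. Ten rows thus have a designated successor. By (10), the requirements hold with probability at least $\eta^{10}(\eta^\theta/n)^{10}$.

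For each of these ten rows, let $q$ be its normalized restriction to the states other than its designated successor. Then $q$ is Dirichlet, and is independent of the mass on that successor. For each row of $\bar s$, let $q$ be the row itself. These twelve vectors are independent of each other, of the requirements above, of the rewards, and of the rows outside $W$. Each satisfies $\mathbb Eq(j)\le2/n$ for all $j$, and $\mathbb E\|q\|_2^2\le4/\theta$.

**The rest of the arm.** By Lemma 2, when $\theta\ge C\log n$, the rows of $B$ for states outside $W$ form a matrix of norm at most $\rho$ with probability at least $1/2$. Condition on such rows and on the rewards.

For $\lambda=\pm1/2$, let $w_\lambda$ vanish on $W$ and solve (1) with $\gamma=1$ outside $W$. By (3), $\|w_\lambda\|_2\le2\sqrt n$, so $\mathbb E|qw_\lambda|\le4$. By Markov's inequality, for $\theta$ large enough, each $q$ satisfies
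$$|qw_{-1/2}|\le32,\qquad|qw_{1/2}|\le32,\qquad\|q\|_2\le10^{-3}$$
with probability at least $1/2$. All the conditions therefore hold together with probability at least
$$2^{-13}\eta^{10}(\eta^\theta/n)^{10}\ge e^{-C\theta}.$$

**Values on the fork.** Fix $\lambda=\pm1/2$. All transition probabilities are positive almost surely, so the optimality equation has a solution $(g,V)$, and $|g|\le3/2$. Shift $V$ so that $uV=g$. Then $V$ solves (1).

Let $Z=\max_{j\in W}|V(j)|$. By (3), $\|V-w_\lambda\|_2\le\sqrt6Z/(1-\rho)\le3Z$. Each of the twelve vectors thus satisfies $|qV|\le32+0.003Z$.

Apply the optimality equation at $\bar s$, then at $x_2,y_2$, then at $x_1,y_1$, and finally at $s$. Each stage adds at most $|r^a_\lambda-g|\le3$ to the bound on $|V|$. So $Z\le12+32+0.003Z$, which gives $Z\le45$ and $|qV|\le45$.

For each of the ten rows, the expectation of $V$ is therefore within $90\eta$ of the value of its designated successor. It follows that $V(x_1)$ is within $182\eta$ of $2-2g+V(\bar s)$, and $V(y_1)$ is within $182\eta$ of $2+2\lambda-2g+V(\bar s)$. Hence
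$$|A_{\lambda,1}(s)-\lambda|\le\eta+180\eta+364\eta<\tfrac12 .$$
The state $s$ is strictly passive at $\lambda=-1/2$ and strictly active at $\lambda=1/2$, so the arm is not indexable. ∎
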